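\documentclass[onecolumn]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\large\bfseries}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
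\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Cycles and chaos inside the equilibria set}\\
       \textbf{of constrained population games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Primal-dual evolutionary dynamics steer a population toward the set of optimal solutions of a convex program. We prove that the population need not settle, and that its residual motion can approximate any prescribed dynamics. Take any $C^1$ vector field on a ball that points inward on the boundary. We construct a linear program and an open set of initial states from which the primal-dual Smith dynamics approach the equilibria set at rate $1/t$. In logarithmic time, these trajectories follow the orbits of an arbitrarily small $C^1$ perturbation of the field, on a small affine copy of the ball inside the optimal set. In particular, a limit set can be a closed curve of equilibria, with time averages that do not converge, or a chaotic set of equilibria. The construction uses repeated constraints. It works for all population masses and all strategy-independent pairwise comparison protocols that are smooth for nonnegative gains with positive slope at zero. The examples are also two-player zero-sum matrix games. For the same protocols, a slowly vanishing Tikhonov term restores convergence to a point.
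\end{abstract}

\section{Introduction}
Evolutionary dynamics describe how a large population of myopic players revises its strategies \cite{sandholm2010}. Their use as decentralized solvers rests largely on a Lyapunov argument introduced by Smith \cite{smith1984} for traffic assignment. Hofbauer and Sandholm \cite{hofbauer2009} extended it to all impartial pairwise comparison protocols in contractive games, which include zero-sum games, and the authors in \cite{fox2013}, \cite{park2019} recast it as a passivity property. Martinez-Piazuelo, Quijano, and Ocampo-Martinez \cite{source} used it to enforce convex constraints by means of a second population, whose strategies are the constraints themselves (see also \cite{martinez2022}).

These results concern the \emph{set} of equilibria. That set is often a continuum, because different population states can put the same loads on the constrained resources. One would then like to know whether the players eventually settle on an allocation. For primal-dual gradient flows, the distance to each equilibrium is nonincreasing, so approaching the set forces convergence to a point \cite{cherukuri2016}. Smith's function gives no such information. The distinction has recently received attention for other learning rules in zero-sum games. The authors in \cite{cai2023} prove convergence to a point for some variants of regret matching, whereas Moon \cite{moon2026} shows that it fails for discrete-time fictitious play in certain games with a continuum of equilibria. In another direction, competitive systems \cite{smale1976} and replicator dynamics in general matrix games \cite{andrade2021} are known to reproduce arbitrary dynamics, but there the complicated motion takes place out of equilibrium.

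The main contribution of this paper is to show that arbitrary dynamics can be approximated \emph{inside} the equilibria set, even when the objective and the constraints are linear. Fix any population masses and any strategy-independent protocols that are smooth for nonnegative gains with positive slope at zero, such as the Smith protocol. Given an inward-pointing $C^1$ vector field on a ball, Theorem \ref{thm:main} provides a linear program, with repeated constraints, that satisfies all the hypotheses of \cite{source}. From an open set of initial states, the distance to the equilibria set decays like $1/t$. Meanwhile, the primal state follows an orbit of a $C^1$-close field, on a small copy of the ball inside the optimal set, with a clock that runs like $\log t$. Every orbit that starts in a slightly smaller ball is followed by some trajectory. We are not aware of an earlier realization theorem of this kind for pairwise comparison dynamics in zero-sum games.

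The mechanism is as follows. The two populations oscillate around the equilibria set with amplitude of order $1/t$. Since this amplitude is not integrable, the small net displacement produced by each oscillation accumulates. The direction of the displacement depends on the shape of the oscillation, and near a resonance this shape depends on the position along the equilibria set in a way that can be designed. We borrow three ideas: the description of zero-sum learning by a piecewise linear Hamiltonian flow \cite{ostrovski2011}, the realization of vector fields through finite jets \cite{polacik1991}, and the construction of an asymptotic phase for approximate orbits \cite{benaim1996}.

Section \ref{sec:model} recalls the primal-dual system. Section \ref{sec:analysis} constructs the games and proves the main theorem. Section \ref{sec:consequences} derives periodic and chaotic examples and shows how convergence can be restored. Section \ref{sec:conclusion} closes with some open questions.

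\section{Linear games and primal-dual evolutionary dynamics}
\label{sec:model}
We use the model of \cite{source}. A primal population of mass $m_\cP>0$ chooses among the strategies $\mathcal{S}=\{1,\dots,n\}$, so its state $\bx$ lies in $\Delta_\cP=\{\bx\in\R^n_{\geq0}:\sum_ix_i=m_\cP\}$. Its task is to solve
\begin{equation}
\label{eq:program}
\max_{\bx\in\Delta_\cP}\ p(\bx)\quad\text{s.t.}\quad g_k(\bx)\leq0,\quad\forall k\in\mathcal{C}=\{1,\dots,q\},
\end{equation}
where $p$ is concave, each $g_k$ is convex, and all of them are $C^2$. We write $p^*$ for the optimal value and $\mathcal{X}^*$ for the optimal set. A dual population of mass $m_\cD>0$ chooses among $\mathcal{C}_e=\mathcal{C}\cup\{0\}$, and its state $\bmu$ lies in the corresponding simplex $\Delta_\cD$. With $g_0=0$, let
\begin{equation*}
L(\bx,\bmu)=p(\bx)-\sum_{k\in\mathcal{C}_e}\mu_kg_k(\bx).
\end{equation*}
The primal payoffs are $f_i^\mu=\partial L/\partial x_i$ and the dual payoffs are $g_k(\bx)$. The \emph{primal-dual system} is
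\begin{subequations}
\label{eq:system}
\begin{align}
\dot x_i&=\sum_{j\in\mathcal{S}}\left(x_j\,\rho(f_i^\mu-f_j^\mu)-x_i\,\rho(f_j^\mu-f_i^\mu)\right),&&\forall i\in\mathcal{S},\\
\dot\mu_k&=\sum_{l\in\mathcal{C}_e}\left(\mu_l\,\phi(g_k-g_l)-\mu_k\,\phi(g_l-g_k)\right),&&\forall k\in\mathcal{C}_e.
\end{align}
\end{subequations}
The masses and the protocols are fixed throughout, subject only to the next assumption.

\begin{assum}
\label{assump:protocols}
The protocols $\rho$ and $\phi$ vanish on $(-\infty,0]$, are positive on $(0,\infty)$, and are $C^\infty$ on $[0,\infty)$. Their right derivatives $\rho'(0)$ and $\phi'(0)$ are positive.
\end{assum}

The Smith dynamics correspond to $\rho(\alpha)=\phi(\alpha)=[\alpha]_+=\max(\alpha,0)$. It is shown in \cite{source} that $\Delta_\cP\times\Delta_\cD$ is positively invariant, that the equilibria set $\cE$ of (\ref{eq:system}) is the set of saddle points of $L$, and that $\cE$ is asymptotically stable. Moreover, the primal part of every equilibrium is optimal if some $\tilde\bx\in\Delta_\cP\cap\R^n_{>0}$ satisfies
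\begin{equation}
\label{eq:slater}
g_k(\tilde\bx)<0\quad\forall k\in\mathcal{C},\qquad m_\cD>\frac{p^*-p(\tilde\bx)}{\min_{k\in\mathcal{C}}|g_k(\tilde\bx)|}.
\end{equation}
Our examples belong to the following class.

\begin{defn}
\label{def:linear}
A linear game is an instance of (\ref{eq:program}) in which each $g_k$ is affine and $p=\sum_{k\in\mathcal{C}}\lambda_kg_k$ for some $\lambda_1,\dots,\lambda_q>0$.
\end{defn}

One may read $g_k$ as the load of a resource minus its capacity, and $\lambda_k$ as the reward per unit of load.

\begin{rem}
\label{rem:zerosum}
In a linear game, $L$ is affine in each argument, so it agrees on $\Delta_\cP\times\Delta_\cD$ with a bilinear form. For $m_\cP=m_\cD=1$, the system (\ref{eq:system}) is therefore the usual pairwise comparison dynamics of a two-player zero-sum matrix game, and $\cE$ is its set of Nash equilibria.
\end{rem}

\section{Analysis of the drift along the equilibria set}
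\label{sec:analysis}
We first introduce a family of linear games whose modes of oscillation have almost the same frequency, and compute the effect of one oscillation. We then choose the game so that this effect is a prescribed vector field, and prove that the required oscillation is stable. The main theorem is stated and proved at the end of the section.

Products of vectors are taken entrywise, and an asterisk on an operator denotes its adjoint. Complex inner products are linear in the second argument. A map is $C^{k,1}$ if its derivatives of order $k$ exist and are Lipschitz.

\subsection{Equilibria set analysis}
Let $H$ be the space of vectors in $\R^n$ with zero sum, with $\ip{h}{h'}=n^{-1}\sum_ih_ih_i'$. Split $\mathcal{C}_e$ into classes $l=0,\dots,N$ of sizes $n_l$, where class $0$ is $\{0\}$. The constraints in each class will be identical. Put $\sigma_l=n_l/(q+1)$, and let $H_\sigma$ be the space of $\chi\in\R^{N+1}$ with $\sum_l\sigma_l\chi_l=0$, with $\ip{\chi}{\chi'}=\sum_l\sigma_l\chi_l\chi_l'$. We describe the populations by $h\in H$ and $\chi\in H_\sigma$, where
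\begin{equation*}
x_i=\frac{m_\cP}{n}(1+h_i),\qquad\sum_{k\text{ in class }l}\mu_k=m_\cD\,\sigma_l(1+\chi_l).
\end{equation*}

A game in our family is specified by a small number $\delta>0$ and the following \emph{data}:
\begin{itemize}
\item a subspace $E\subset H$ of dimension $N$, with orthogonal projection $\Pi:\R^n\to E$;
\item a linear isometry $J:E\to H_\sigma$ and a symmetric operator $\Theta$ on $E$;
\item two vectors $y^0\in H$ and $\chi^0\in H_\sigma$.
\end{itemize}
Define
\begin{equation*}
c_\cP=\frac{n\rho'(0)m_\cD}{m_\cP},\quad c_\cD=(q+1)\phi'(0),\quad\beta=\sqrt{\frac{c_\cD}{c_\cP}},\quad\Omega=I+\delta\Theta,\quad B=\frac{\delta\,J\Omega\Pi}{\sqrt{c_\cP c_\cD}}.
\end{equation*}
For $k$ in class $l\geq1$, set
\begin{equation}
\label{eq:game}
g_k(\bx)=[B(h-\delta y^0)]_l-[B(h-\delta y^0)]_0,\qquad\lambda_k=\frac{m_\cD(1+\delta\chi^0_l)}{q+1}.
\end{equation}
Any affine extension of $g_k$ to $\R^n$ may be used, since the choice does not affect payoff differences. Let $d=n-1-N$, let $b_1,\dots,b_d$ be an orthonormal basis of the orthogonal complement of $E$ in $H$, and write $\eta\cdot b=\sum_j\eta_jb_j$ for $\eta\in\R^d$.

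\begin{lem}
\label{lem:equilibria}
For small $\delta>0$, (\ref{eq:game}) defines a linear game that satisfies (\ref{eq:slater}). Its optimal set is the $d$-dimensional polytope $\mathcal{X}^*=\{\bx\in\Delta_\cP:\Pi(h-\delta y^0)=0\}$, and $\cE=\mathcal{X}^*\times\{\bmu\in\Delta_\cD:\chi=\delta\chi^0\}$.
\end{lem}
\begin{proof}
For small $\delta$, the $\lambda_k$ are positive, $B$ maps $H$ onto $H_\sigma$, and $(h,\chi)=(\delta y^0,\delta\chi^0)$ is attained at an interior state. At a feasible point we have $p\leq0$, with equality exactly when all the $g_k$ vanish. This gives $p^*=0$ and the formula for $\mathcal{X}^*$. Since $B$ is onto, there is an interior $\tilde\bx$ at which $g_1,\dots,g_q$ take the same negative value. The ratio in (\ref{eq:slater}) then equals $\sum_k\lambda_k=m_\cD-m_\cD\sigma_0(1+\delta\chi^0_0)<m_\cD$. Finally,
\begin{equation}
\label{eq:lagrangian}
L=-m_\cD\ip{\chi-\delta\chi^0}{B(h-\delta y^0)},
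\end{equation}
so the saddle value is zero. Because $(\delta y^0,\delta\chi^0)$ is interior, a state is a saddle point exactly when $B(h-\delta y^0)=0$ and $B^*(\chi-\delta\chi^0)=0$. The claim follows since $B^*$ is injective.
\end{proof}

To write the dynamics, we use the operators
\begin{align*}
[K_\sigma(f)\chi]_l&=\sum_{l'}\sigma_{l'}\left(\chi_{l'}[f_l-f_{l'}]_+-\chi_l[f_{l'}-f_l]_+\right),\\
[W_\sigma(f)\chi]_l&=\frac12\sum_{l'}\sigma_{l'}|f_l-f_{l'}|(\chi_l-\chi_{l'}).
\end{align*}
The second one is also defined for complex arguments, and it satisfies
\begin{equation}
\label{eq:dirichlet}
\ip{\chi}{W_\sigma(f)\chi'}=\frac14\sum_{l,l'}\sigma_l\sigma_{l'}|f_l-f_{l'}|\,\overline{(\chi_l-\chi_{l'})}\,(\chi'_l-\chi'_{l'}).
\end{equation}
From $2[\alpha]_+=\alpha+|\alpha|$ we obtain, for $f,\chi\in H_\sigma$,
\begin{equation}
\label{eq:split}
K_\sigma(f)\mathbf{1}=f,\qquad K_\sigma(f)\chi=\tfrac12\left(f\chi-\ip{f}{\chi}\mathbf{1}\right)-W_\sigma(f)\chi.
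\end{equation}
The operators $K$ and $W$ on $\R^n$ are defined in the same way with weights $1/n$, and obey the same identities.

Introduce coordinates $\eta\in\R^d$ and $u,v\in E$ by
\begin{equation*}
h=\delta(y+v),\qquad y=y^0+\eta\cdot b,\qquad\chi=\delta(\chi^0-\beta Ju),
\end{equation*}
and put $U=\Omega u$, $V=\Omega v$. Thus $\cE$ is given by $u=v=0$, and $\eta$ is the position along $\mathcal{X}^*$.

\begin{lem}
\label{lem:equations}
With primes denoting derivatives with respect to $\delta t$, the system (\ref{eq:system}) gives
\begin{equation}
\label{eq:reduced}
\begin{split}
(\eta\cdot b+v)'&=U+\delta K(U)(y+v)+\delta^2\mathcal{R}_1,\\
u'&=-V+\delta J^*K_\sigma(JV)(\beta Ju-\chi^0)+\delta^2\mathcal{R}_2.
\end{split}
\end{equation}
Each remainder is a finite sum of terms of the form $[\ell]_+^2$ times a smooth function of $[\ell]_+$, $\delta$, the coordinates, and the data. Here $\ell$ is a difference of two entries of $U$ or of $JV$.
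\end{lem}
\begin{proof}
By (\ref{eq:game}) and (\ref{eq:lagrangian}), up to multiples of $\mathbf{1}$, the primal payoff vector is $\delta^2U/(n\rho'(0))$ and the vector of class payoffs is $\delta^2\beta JV/c_\cD$. Write $\rho(\alpha)=\rho'(0)[\alpha]_++[\alpha]_+^2\rho_1([\alpha]_+)$ with $\rho_1$ smooth on $\R$, and likewise for $\phi$. After summing the dual equations over each class, the first terms of these expansions contribute
\begin{equation*}
\delta^2K(U)(\mathbf{1}+h)\ \text{ to }\dot h,\qquad\delta^2\beta K_\sigma(JV)(\mathbf{1}+\chi)\ \text{ to }\dot\chi.
\end{equation*}
The second terms contribute $\delta^4$ times remainders of the stated form. Now use (\ref{eq:split}), $\dot h=\delta^2(\eta\cdot b+v)'$, and $\dot\chi=-\delta^2\beta Ju'$.
\end{proof}

\subsection{Averaging analysis}
The right-hand side of (\ref{eq:reduced}) is not differentiable where two payoffs tie. The next lemma shows that transversal ties, even simultaneous ones, leave enough regularity.

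\begin{lem}
\label{lem:regularity}
Consider $\dot x=\mathsf{F}(t,x,|\ell_1(t,x)|,\dots,|\ell_m(t,x)|)$ with $\mathsf{F},\ell_1,\dots,\ell_m$ smooth. Suppose that, along a solution on $[t_0,t_1]$, each $\ell_a$ has only simple zeros, none at $t_0$ or $t_1$. Then the map $x(t_0)\mapsto x(t_1)$ is $C^{2,1}$ near this solution.
\end{lem}
\begin{proof}
Let $\xi=x(t_0)$. The field is locally Lipschitz, so $x$ and $\dot x$ are Lipschitz in $(t,\xi)$. Hence the zeros $\tau(\xi)$ of each $\ell_a$ persist, remain uniformly simple, and are Lipschitz in $\xi$. At all other times the Jacobian of the field along the solution is
\begin{equation*}
\mathsf{A}(t,\xi)=\mathsf{A}_0+\sum_a\sgn(\ell_a)\mathsf{A}_a,
\end{equation*}
where $\mathsf{A}_0,\dots,\mathsf{A}_m$ are smooth functions of $(t,x,|\ell_1|,\dots,|\ell_m|)$. By dominated convergence and Gronwall's inequality, $\D_\xi x(t)$ exists and equals the transition matrix $\mathsf{T}_\xi(t,t_0)$ of $\mathsf{A}(\cdot,\xi)$. The map $\xi\mapsto\mathsf{A}(\cdot,\xi)$ is Lipschitz into $L^1$, so $\mathsf{T}_\xi(t,t')$ is Lipschitz in all its arguments. Thus $x$ and the zeros $\tau$ are $C^{1,1}$.

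Next, divide the identity
\begin{equation*}
\mathsf{T}_{\xi'}(t_1,t_0)-\mathsf{T}_\xi(t_1,t_0)=\int_{t_0}^{t_1}\mathsf{T}_{\xi'}(t_1,t)\left(\mathsf{A}(t,\xi')-\mathsf{A}(t,\xi)\right)\mathsf{T}_\xi(t,t_0)\,dt
\end{equation*}
by $\epsilon$, where $\xi'=\xi+\epsilon e$. The sign of $\ell_a$ differs for the two solutions only between $\tau(\xi)$ and $\tau(\xi')$, and $\mathsf{A}_a$ is continuous. As $\epsilon\to0$, the quotient therefore tends to
\begin{equation*}
\int_{t_0}^{t_1}\mathsf{T}_\xi(t_1,t)\Big(\partial_e\mathsf{A}_0+\sum_a\sgn(\ell_a)\partial_e\mathsf{A}_a\Big)\mathsf{T}_\xi(t,t_0)\,dt+\sum_{a,\tau}\pm2(\partial_e\tau)\,\mathsf{T}_\xi(t_1,\tau)\mathsf{A}_a(\tau,\xi)\mathsf{T}_\xi(\tau,t_0),
\end{equation*}
with signs fixed by the directions of crossing. The last sum is Lipschitz in $\xi$. The integrand is bounded, and it changes by $O(|\xi'-\xi|)$ outside a set of times of measure $O(|\xi'-\xi|)$. So the integral is Lipschitz as well.
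\end{proof}

Let $s\in E$ be a unit vector, let $F$ be its orthogonal complement in $E$, and let $F_{\mathbb{C}}=F+\ii F$. We use the polar coordinates
\begin{equation*}
u+\ii v=re^{\ii\theta}\xi,\qquad\xi=s+z,\qquad r>0,\quad z\in F_{\mathbb{C}}.
\end{equation*}
Here $r$ is the amplitude of the oscillation, $\theta$ is its phase, and $\xi$ is its shape. Derivatives with respect to $z$ are real derivatives.

Put $\hat u+\ii\hat v=e^{\ii\theta}\xi$. Then (\ref{eq:reduced}) becomes
\begin{equation}
\label{eq:polar}
\eta'=\delta r\mathcal{Y},\qquad z'=\delta\left(G-\ip{s}{G}\xi\right),\qquad r'=\delta r\re\ip{s}{G},\qquad\theta'=1+\delta\im\ip{s}{G},
\end{equation}
where, up to terms that contain the factor $\delta r$,
\begin{align*}
\mathcal{Y}_j&=\ip{b_j}{K(\Omega\hat u)(y+r\hat v)},\\
G&=\ii\Theta\xi+e^{-\ii\theta}\left[\ii\,\Pi K(\Omega\hat u)(y+r\hat v)+J^*K_\sigma(J\Omega\hat v)(\beta rJ\hat u-\chi^0)\right].
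\end{align*}
These expressions, including the omitted terms, are smooth functions of the variables and of the absolute differences between entries of $\Omega\hat u$ or of $J\Omega\hat v$. They remain defined for $r\leq0$ and $\delta\leq0$.

We let the data, the vectors $s,b_1,\dots,b_d$, and an orthonormal basis of $F$ depend smoothly on a parameter vector $\omega$, one of whose coordinates is $\delta$. We regard $z$ as a vector of coordinates in that basis. The point $(\eta,z,r,\omega)=0$ is called the \emph{base point}.

\begin{lem}
\label{lem:return}
Suppose that, at $\omega=0$, each of the vectors $s$ and $Js$ has distinct entries. Then the flow of (\ref{eq:polar}) from $\theta=\pi/4$ to $\theta=\pi/4+2\pi$ has the form
\begin{equation}
\label{eq:return}
\eta^+=\eta+\bd rY,\qquad z^+=z+\bd Z,\qquad r^+=r(1+\bd Q),\qquad\bd=2\pi\delta,
\end{equation}
where $Y,Z,Q$ are $C^{2,1}$ functions of $(\eta,z,r,\omega)$ near the base point. When $\delta=0$ and $\chi^0=0$,
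\begin{equation}
\label{eq:averaged}
Y_j=-\frac2\pi\ip{b_j}{W(\xi)y},\qquad Z=\bar G-\ip{s}{\bar G}\xi,\qquad Q=\re\ip{s}{\bar G},
\end{equation}
where
\begin{equation*}
\bar G=\ii\Big(\Theta\xi+\frac14\Pi(y\xi)\Big)-r\Gamma(\xi),\qquad\Gamma(\xi)=\frac{2}{3\pi}\Big(\Pi W(\xi)\xi+\beta J^*W_\sigma(J\xi)J\xi\Big).
\end{equation*}
\end{lem}
\begin{proof}
Use $\theta$ as the independent variable, and write the solution as in (\ref{eq:return}), with $Y,Z,Q$ depending on $\theta$ and vanishing at $\pi/4$. These unknowns satisfy
\begin{equation*}
2\pi\frac{d}{d\theta}(Y,Z,Q)=\frac{\left((1+\bd Q)\mathcal{Y},\ G-\ip{s}{G}\xi,\ (1+\bd Q)\re\ip{s}{G}\right)}{1+\delta\im\ip{s}{G}}.
\end{equation*}
Append $\omega$ and the initial values $(\eta,z,r)$ as constant states. At the base point, the functions inside the absolute values are nonzero multiples of $\cos\theta$ or $\sin\theta$. Lemma \ref{lem:regularity} gives the regularity.

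For $\delta=0$, the variables $\eta,z,r$ are constant, so it remains to average $\mathcal{Y}$ and $G$ over $\theta$. Expand both by (\ref{eq:split}). In $\mathcal{Y}$, the terms $\hat uy$, $\hat u\hat v$, and $W(\hat u)\hat v$ have mean zero, and the mean of $W(\hat u)$ is $(2/\pi)W(\xi)$. In $G$, the terms $W(\hat u)y$, $\hat u\hat v$, and $(J\hat u)(J\hat v)$ have period $\pi$, so their products with $e^{-\ii\theta}$ have mean zero. The mean of $e^{-\ii\theta}\hat u$ is $\xi/2$. Finally, for $\zeta\in\mathbb{C}$, both
\begin{equation*}
\ii e^{-\ii\theta}\,|\re(e^{\ii\theta}\zeta)|\,\im(e^{\ii\theta}\zeta)\qquad\text{and}\qquad e^{-\ii\theta}\,|\im(e^{\ii\theta}\zeta)|\,\re(e^{\ii\theta}\zeta)
\end{equation*}
have mean $2|\zeta|\zeta/(3\pi)$. Applying this to the differences between entries of $\xi$ and of $J\xi$ gives the term $-r\Gamma(\xi)$.
\end{proof}

\begin{rem}
At small amplitude, (\ref{eq:averaged}) says that the shape $\xi$ is stationary when it is an eigenvector of $\xi\mapsto\Theta\xi+\frac14\Pi(y\xi)$. The position $y$ then undergoes a projected diffusion with rates proportional to $|\xi_i-\xi_j|$. We design the game through this feedback between $y$ and $\xi$.
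\end{rem}

\subsection{Design of the game}
\label{sec:design}
Fix $d\geq1$, a polynomial vector field $X_1$ on $\R^d$, and an integer $\nu\geq2$ larger than its degree. Let $M$ be the number of multi-indices $\alpha\in\mathbb{Z}_{\geq0}^d$ with $|\alpha|\leq\nu$, and set $n=3Md+M+2$.

Let $T_0=\mathbf{1},T_1,\dots,T_{n-1}$ be the orthonormal polynomials on $\{1,\dots,n\}$ for the uniform weights, where $T_a$ has degree $a$ and positive leading coefficient. Relabel $T_1,\dots,T_M$ as $(P_\alpha)_{|\alpha|\leq\nu}$, with $P_0=T_1$, and define
\begin{equation*}
s=P_0,\qquad b_j=T_{3Mj}\quad(j=1,\dots,d),\qquad\xi_\nu(\eta)=\sum_{|\alpha|\leq\nu}\eta^\alpha P_\alpha.
\end{equation*}
Let $E$ be the orthogonal complement of the $b_j$ in $H$. The entries of $s$ are strictly increasing. We will use twice that polynomials of distinct degrees smaller than $n$ are linearly independent as vectors in $\R^n$.

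\begin{lem}
\label{lem:operator}
There is a symmetric operator $\Theta_0$ on $E$ such that $\Theta_0s=0$, the eigenvalues of $\Theta_0|_F$ are simple and have distinct nonzero moduli, and
\begin{equation}
\label{eq:quasimode}
\Theta_0\xi_\nu(\eta)+\tfrac14\Pi\big((\eta\cdot b)\,\xi_\nu(\eta)\big)=O(|\eta|^{\nu+1}).
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal{V}\subset E$ be the span of the $P_\alpha$. With $e_j$ the unit multi-indices, define $R:\mathcal{V}\to E$ by
\begin{equation*}
RP_\alpha=\frac14\,\Pi\sum_{j:\,\alpha_j\geq1}b_jP_{\alpha-e_j}.
\end{equation*}
The range of $R$ is orthogonal to $\mathcal{V}$, because $\ip{P_{\alpha'}}{b_jP_\alpha}=\ip{b_j}{P_\alpha P_{\alpha'}}$ and $P_\alpha P_{\alpha'}$ has degree at most $2M$. The products $b_jP_\alpha$ have distinct degrees, which are smaller than $n$ and differ from those of $\mathbf{1},b_1,\dots,b_d$. Hence the vectors $\Pi(b_jP_\alpha)$ are linearly independent, and $\ker R$ is spanned by $s$.

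By the singular value decomposition, there are an orthonormal basis $(a_i)$ of $\mathcal{V}\cap F$ and orthonormal vectors $a_i'\in E\cap\mathcal{V}^\perp$ with $Ra_i=\varrho_ia_i'$ and $\varrho_i>0$. Complete the $a_i'$ to an orthonormal basis of $E\cap\mathcal{V}^\perp$. Set $\Theta_0s=0$. On each pair $(a_i,a_i')$, let $\Theta_0$ have the matrix
\begin{equation*}
\begin{bmatrix}0&-\varrho_i\\-\varrho_i&c_i\end{bmatrix},\qquad c_i>0,
\end{equation*}
and let it multiply each remaining basis vector by a number $c_i>0$. The eigenvalues of the displayed block have moduli $\frac12\big(\sqrt{c_i^2+4\varrho_i^2}\pm c_i\big)$. These are distinct, nonzero, and strictly monotone in $c_i$. So the $c_i$ can be chosen successively to make all the moduli distinct. Finally, $\Theta_0=-R$ on $\mathcal{V}$, so every term of degree at most $\nu$ in (\ref{eq:quasimode}) cancels.
\end{proof}

\begin{lem}
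\label{lem:jets}
There is a polynomial curve $\kappa\mapsto y^0(\kappa)\in H$ such that the field
\begin{equation}
\label{eq:jetfield}
\eta\mapsto\Big(-\frac2\pi\big\langle b_j,W(\xi_\nu(\eta))\,(y^0(\kappa)+\eta\cdot b)\big\rangle\Big)_{j=1}^d
\end{equation}
has Taylor polynomial of degree $\nu$ at the origin equal to $\kappa^\nu X_1(\eta/\kappa)$. For $\kappa=0$, this polynomial is zero.
\end{lem}
\begin{proof}
If $P\in\R^n$ has increasing entries, then $W(P)=\widetilde W(P)$, where
\begin{equation*}
[\widetilde W(P)h]_i=\frac1{2n}\sum_{i'=1}^n\sgn(i-i')(P_i-P_{i'})(h_i-h_{i'}).
\end{equation*}
The operator $\widetilde W(P)$ is symmetric and depends linearly on $P$. Let $P$ and $h$ be monic polynomials of degrees $a,a'\geq1$, and write the signed sum as $2\sum_{i'\leq i}-\sum_{i'\leq n}$. The second sum is a polynomial in $i$ of degree at most $a+a'$. The first is a polynomial with leading term
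\begin{equation*}
i^{a+a'+1}\int_0^1(1-t^a)(1-t^{a'})\,dt,
\end{equation*}
and the integral is positive. Therefore the polynomials $\widetilde W(P_\alpha)b_j$ have distinct degrees, all at most $n-1$. They are thus linearly independent elements of $H$.

For small $\eta$, the entries of $\xi_\nu(\eta)$ are increasing. So the Taylor polynomial of (\ref{eq:jetfield}) is an affine function of $y^0$, with linear part
\begin{equation*}
y^0\mapsto\Big(-\frac2\pi\sum_{|\alpha|\leq\nu}\eta^\alpha\ip{\widetilde W(P_\alpha)b_j}{y^0}\Big)_{j=1}^d.
\end{equation*}
By linear independence, this map is onto the polynomial fields of degree at most $\nu$. Since $\nu>\deg X_1$, the expression $\kappa^\nu X_1(\eta/\kappa)$ is a polynomial in $\kappa$ that vanishes at $\kappa=0$. A linear right inverse gives the required curve.
\end{proof}

The dual population is used to damp unwanted oscillations. With $N=\dim E$, give size one to the classes $0,\dots,N-2$, and a large size $m$ to the classes $N-1$ and $N$. Thus $q+1=2m+N-1$, and $\beta\to\infty$ as $m\to\infty$.

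\begin{lem}
\label{lem:dual}
For every large $m$, there is a unit vector $\psi\in H_\sigma$ with distinct entries such that
\begin{equation*}
\ip{\psi}{W_\sigma(\psi)\psi}\leq2,\qquad\ip{\chi}{W_\sigma(\psi)\chi}\geq7|\chi|^2\quad\text{for all }\chi\in H_\sigma\text{ orthogonal to }\psi.
\end{equation*}
\end{lem}
\begin{proof}
Let $\tilde\psi_l=16+l$ for $l\leq N-2$, $\tilde\psi_{N-1}=-1$, and $\tilde\psi_N=1$. Obtain $\psi$ by centering and normalizing $\tilde\psi$. As $m\to\infty$, the weights of the two large classes tend to $1/2$, and $\psi\to\tilde\psi$ entrywise. By (\ref{eq:dirichlet}), $\ip{\psi}{W_\sigma(\psi)\psi}\to1$.

Let $\chi$ be a unit vector orthogonal to $\mathbf{1}$ and $\psi$. By the Cauchy--Schwarz inequality, the small classes contribute $O(m^{-1/2})$ to these two orthogonality relations. Hence $\chi_{N-1},\chi_N\to0$ and $\sum_{l\leq N-2}\sigma_l\chi_l^2\to1$, uniformly in $\chi$. Keeping in (\ref{eq:dirichlet}) only the pairs formed by a small and a large class, we get
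\begin{equation*}
\ip{\chi}{W_\sigma(\psi)\chi}\geq\frac12\sum_{l\leq N-2}\sigma_l\tilde\psi_l\chi_l^2-o(1)\geq8-o(1).\qedhere
\end{equation*}
\end{proof}

We can now complete the data. Let $J$ be any isometry with $Js=\psi$, and take
\begin{equation}
\label{eq:data}
y^0=y^0(\kappa),\qquad\chi^0=0,\qquad\Theta\xi=\Theta_0\xi-\tfrac14\Pi(y^0(\kappa)\xi).
\end{equation}
The parameter vector is $\omega=(\kappa,\delta,\omega')$. Here $\omega'$ consists of local coordinates for arbitrary small perturbations of the data and of the bases, and $\omega'=0$ gives the choices above. It serves only to prove robustness. Lemma \ref{lem:return} applies to this family, and for $\delta=0$, $\omega'=0$ it gives
\begin{equation}
\label{eq:Gbar}
\bar G=\ii\Big(\Theta_0\xi+\frac14\Pi\big((\eta\cdot b)\xi\big)\Big)-r\Gamma(\xi).
\end{equation}

\subsection{Stability analysis}
From now on we usually omit $\omega$ from the notation. By (\ref{eq:averaged}) and (\ref{eq:Gbar}),
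\begin{equation}
\label{eq:base}
Z(0,z,0)=\ii\Theta_0z,\qquad Q(0,z,0)=0\qquad\text{at }\omega=0.
\end{equation}
Since $\Theta_0|_F$ is invertible, the equation $Z(\eta,z,0)=0$ has a unique small solution $z=z_0(\eta)$, which is $C^{2,1}$ in $(\eta,\omega)$. With $Y,Z,Q$ and their derivatives evaluated at $(\eta,z_0(\eta),0)$, define the following functions of $(\eta,\omega)$:
\begin{gather*}
\bar Y=Y,\qquad A=\D_zZ,\qquad z_1=A^{-1}\left(\D z_0\,\bar Y-\partial_rZ\right),\qquad\gamma=-\partial_rQ-\D_zQ\,z_1,\\
A_1=\D_z^2Z[z_1,\cdot\,]+\partial_r\D_zZ-\D z_0\,\D_zY-z_1\,\D_zQ.
\end{gather*}
The functions $\bar Y,A,z_1,\gamma$ are at least $C^{1,1}$, and $A_1$ is Lipschitz. At the base point, $\gamma$ equals
\begin{equation*}
\gamma_0=\ip{s}{\Gamma(s)}>0.
\end{equation*}
We will see that $\bar Y$ is the drift, $\gamma$ is the damping of the amplitude, and $A$ and $A_1$ govern the deviations of the shape.

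\begin{lem}
\label{lem:drift}
For $\delta=0$ and $\omega'=0$, the field $\vartheta\mapsto\kappa^{-\nu}\bar Y(\kappa\vartheta)$ converges to $X_1$ in $C^1$ on compact sets as $\kappa\to0$. At the base point, $\bar Y=0$.
\end{lem}
\begin{proof}
For these parameters, the equation $-\ii Z(\eta,z,0)=0$ is polynomial with real coefficients and does not involve $\kappa$. So $z_0$ is real and analytic. By (\ref{eq:quasimode}), the vector $\xi_\nu(\eta)-s\in F$ solves this equation up to $O(|\eta|^{\nu+1})$. Hence $s+z_0(\eta)=\xi_\nu(\eta)+O(|\eta|^{\nu+1})$. Since $W=\widetilde W$ at real vectors near $s$, the field $\bar Y$ is analytic in $(\eta,\kappa)$, and its Taylor polynomial of degree $\nu$ in $\eta$ is that of (\ref{eq:jetfield}). Both claims follow from Lemma \ref{lem:jets}.
\end{proof}

The damping vanishes as $r\to0$, so it could not compensate an instability at $r=0$, however weak. The next lemma excludes such an instability exactly, for positive $\delta$.

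\begin{lem}
\label{lem:neutral}
For $(\eta,\omega)$ near zero, there is a positive definite quadratic form $\cN_\eta$ on the real space $F_{\mathbb{C}}$, of class $C^{1,1}$ in $(\eta,\omega)$ and equal to $|\cdot|^2$ at the base point, such that for $\delta>0$
\begin{equation*}
Q(\eta,z_0(\eta),0)=0,\qquad\cN_\eta(\zeta+\bd A\zeta)=\cN_\eta(\zeta)\quad\forall\zeta\in F_{\mathbb{C}}.
\end{equation*}
\end{lem}
\begin{proof}
Fix $\eta$, and consider the positively homogeneous system
\begin{equation}
\label{eq:frozen}
v'=\Pi K(U)(\mathbf{1}+\delta y),\qquad u'=-J^*K_\sigma(JV)(\mathbf{1}+\delta\chi^0).
\end{equation}
In polar coordinates, it is given by the last three equations of (\ref{eq:polar}) with $G$ evaluated at $r=0$. So its return map sends $z$ to $z+\bd Z(\eta,z,0)$ and multiplies the amplitude by $1+\bd Q(\eta,z,0)$. In the variables $(U,v)$, it reads $v'=\nabla_U\mathcal{H}$, $U'=-\nabla_v\mathcal{H}$, where
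\begin{equation*}
\mathcal{H}=\frac1{2n^2}\sum_{i,j}(1+\delta y_i)[U_j-U_i]_+^2+\frac12\sum_{l,l'}\sigma_l\sigma_{l'}(1+\delta\chi^0_l)\big[(J\Omega v)_{l'}-(J\Omega v)_l\big]_+^2.
\end{equation*}
This Hamiltonian is conserved, positive away from the origin, and homogeneous of degree two. A solution with $z=z_0(\eta)$ at $\theta=\pi/4$ returns to a positive multiple of its initial state, and conservation forces the multiple to be one. Thus $Q(\eta,z_0(\eta),0)=0$ and the solution is periodic.

This solution crosses all payoff ties transversally. Its variational equation is a linear Hamiltonian system with piecewise constant coefficients, so its monodromy matrix is symplectic. The matrix fixes the direction of the flow and, by homogeneity, the radial direction. On the quotient by these two directions it induces $I+\bd A$. Hence the spectrum of $I+\bd A$ is invariant under $\lambda\mapsto1/\bar\lambda$. Equivalently, the spectrum of $A$ is invariant under
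\begin{equation}
\label{eq:involution}
\alpha\mapsto-\bar\alpha/(1+\bd\bar\alpha).
\end{equation}
At the base point, $A=\ii\Theta_0$ is skew-symmetric as a real operator, and its eigenvalues are simple by Lemma \ref{lem:operator}. Near the base point, the eigenvalues remain uniformly separated, while (\ref{eq:involution}) moves each of them by $o(1)$. So each eigenvalue is fixed by (\ref{eq:involution}), that is, $|1+\bd\alpha|=1$. It suffices to take $\cN_\eta(\zeta)=\sum_\alpha|\mathsf{P}_\alpha\zeta|^2$, where the $\mathsf{P}_\alpha$ are the spectral projections of the complexification of the real operator $A$.
\end{proof}

\begin{lem}
\label{lem:damping}
If $m$ is large enough, then for all $(\eta,\omega)$ near zero and all $\zeta\in F_{\mathbb{C}}$,
\begin{equation}
\label{eq:damping}
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\ \cN_{\eta+\epsilon\bar Y}\left(\zeta+\bd A\zeta+\epsilon A_1\zeta\right)\leq-4\gamma\,\cN_\eta(\zeta).
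\end{equation}
\end{lem}
\begin{proof}
By continuity, it is enough to prove that $\re\ip{\zeta}{A_1\zeta}<-2\gamma_0$ at the base point, for every unit $\zeta\in F_{\mathbb{C}}$. There, the first and last terms of $A_1$ vanish by (\ref{eq:base}). Differentiating (\ref{eq:averaged}) gives
\begin{equation*}
\re\ip{\zeta}{A_1\zeta}=-\re\ip{\zeta}{\D\Gamma(s)\zeta}+\gamma_0-\re\ip{\zeta}{\D z_0\,\D_zY\zeta}.
\end{equation*}
The last term is bounded by a constant $C$ independent of $m$, because (\ref{eq:averaged}) involves no dual data at $r=0$.

The derivative of the map $w\mapsto|w|w$ on $\mathbb{C}$, at a real $w\neq0$, is $\hat w\mapsto|w|(\hat w+\re\hat w)$. Its quadratic form is at least $|w||\hat w|^2$. Using (\ref{eq:dirichlet}), and applying Lemma \ref{lem:dual} to the real and imaginary parts of $J\zeta$, we find
\begin{equation*}
\re\ip{\zeta}{\D\Gamma(s)\zeta}\geq\frac{2\beta}{3\pi}\ip{J\zeta}{W_\sigma(\psi)J\zeta}\geq\frac{2}{3\pi}\,7\beta,\qquad\gamma_0\leq\frac{2}{3\pi}\big(\ip{s}{W(s)s}+2\beta\big).
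\end{equation*}
Therefore $\re\ip{\zeta}{A_1\zeta}+2\gamma_0\leq\frac{2}{3\pi}\big(3\ip{s}{W(s)s}-\beta\big)+C$, which is negative for large $m$.
\end{proof}

Fix such an $m$. Choose $\eta_*>0$ and a neighborhood of $\omega=0$ so that $\gamma>0$ and the preceding lemmas hold for $|\eta|\leq2\eta_*$. In what follows, the constants in $O(\cdot)$ may depend on $\omega$.

\begin{lem}
\label{lem:trapping}
Fix $\omega$ in this neighborhood, with $\delta>0$. There are $r_*>0$ and a Lipschitz function $\hat z(\eta,r)=z_0(\eta)+O(r)$ with the following property. If $|\eta|\leq\eta_*$, $0<r\leq r_*$, and
\begin{equation}
\label{eq:trap}
\cN_\eta\big(z-\hat z(\eta,r)\big)\leq r^3,
\end{equation}
then $(\eta^+,z^+,r^+)$ also satisfies (\ref{eq:trap}), and
\begin{equation}
\label{eq:slow}
\eta^+=\eta+\bd r\bar Y(\eta)+O(r^2),\qquad r^+=r-\bd\gamma(\eta)r^2+O(r^{5/2}).
\end{equation}
\end{lem}
\begin{proof}
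First take $z=z_0(\eta)+rz_1(\eta)$. Since $Q(\eta,z_0,0)=0$, we have $r^+=r-\bd\gamma r^2+O(r^3)$. The functions $Y,Z,Q,z_0$ are $C^{2,1}$ and $z_1$ is $C^{1,1}$. So Taylor's formula gives
\begin{equation*}
z^+-z_0(\eta^+)-r^+z_1(\eta^+)=\bd r\left(Az_1+\partial_rZ-\D z_0\,\bar Y\right)+r^2e(\eta)+O(r^3),
\end{equation*}
with $e$ Lipschitz. The term of order $r$ vanishes by the definition of $z_1$. Put
\begin{equation*}
z_2=-(\bd A)^{-1}e,\qquad\hat z=z_0+rz_1+r^2z_2.
\end{equation*}
Adding $r^2z_2$ to $z$ changes $z^+$ by $r^2(z_2-e)+O(r^3)$, and changes $\eta^+$ and $r^+$ by $O(r^3)$. Also, $(r^+)^2z_2(\eta^+)=r^2z_2(\eta)+O(r^3)$. Hence $z=\hat z(\eta,r)$ implies $z^+=\hat z(\eta^+,r^+)+O(r^3)$.

Now let $z=\hat z(\eta,r)+\zeta$ satisfy (\ref{eq:trap}), so that $\zeta=O(r^{3/2})$. Then (\ref{eq:slow}) follows from the definitions of $\bar Y$ and $\gamma$. Compared with the case $\zeta=0$, and up to errors $O(r^3)$, the values $z^+$, $\eta^+$, and $r^+$ change by
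\begin{equation*}
\zeta+\bd A\zeta+\bd r\left(\D_z^2Z[z_1,\zeta]+\partial_r\D_zZ\,\zeta\right),\qquad\bd r\,\D_zY\zeta,\qquad\bd r\,\D_zQ\,\zeta,
\end{equation*}
respectively. So $\hat z(\eta^+,r^+)$ changes by $\bd r(\D z_0\,\D_zY+z_1\D_zQ)\zeta+O(r^3)$, and
\begin{equation*}
\zeta^+:=z^+-\hat z(\eta^+,r^+)=\zeta+\bd A\zeta+\bd rA_1\zeta+O(r^3).
\end{equation*}
Lemmas \ref{lem:neutral} and \ref{lem:damping} yield
\begin{equation*}
\cN_{\eta^+}(\zeta^+)\leq(1-4\bd\gamma r)\,\cN_\eta(\zeta)+O(r^{9/2})\leq r^3-4\bd\gamma r^4+O(r^{9/2}).
\end{equation*}
On the other hand, $(r^+)^3=r^3-3\bd\gamma r^4+O(r^{9/2})$. Thus $\cN_{\eta^+}(\zeta^+)\leq(r^+)^3$ when $r_*$ is small.
\end{proof}

\subsection{Realization of prescribed dynamics}
We can now prove the main result. Let $\B$ be the closed unit ball of $\R^d$.

\begin{thm}
\label{thm:main}
Fix $m_\cP,m_\cD>0$ and let Assumption \ref{assump:protocols} hold. Let $d\geq1$, let $X$ be a $C^1$ vector field on $\B$ with $\vartheta^\top X(\vartheta)<0$ for $|\vartheta|=1$, and let $0<\varepsilon<1$. Then there is a linear game, with repeated constraints, that satisfies (\ref{eq:slater}) and has a $d$-dimensional optimal set $\mathcal{X}^*$, together with
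\begin{itemize}
\item an injective affine map $\iota:\B\to\mathcal{X}^*$ and a constant $c>0$,
\item an inward-pointing $C^1$ field $\widetilde X$ on $\B$, with flow $\Phi$, such that $\|\widetilde X-X\|_{C^1(\B)}<\varepsilon$,
\item a nonempty relatively open set $\mathcal{U}\subset\Delta_\cP\times\Delta_\cD$ and a continuous map $\Psi:\mathcal{U}\to\B$ whose image contains $(1-\varepsilon)\B$,
\end{itemize}
such that every solution of (\ref{eq:system}) that starts in $\mathcal{U}$ has the following properties as $t\to\infty$.
\begin{enumerate}
\item[(i)] Its distance to $\cE$ lies between two positive multiples of $1/t$.
\item[(ii)] There is an increasing piecewise linear function $\tau$, with $\tau(t)=c\log t+O(1)$ and $\dot\tau(t)=O(1/t)$, such that
\begin{equation*}
\bx(t)=\iota\Big(\Phi_{\tau(t)}\big(\Psi(\bx(0),\bmu(0))\big)\Big)+O(t^{-1/2}).
\end{equation*}
\end{enumerate}
The function $\tau$ and the implicit constants may depend on the solution. The same conclusions hold, with new $\iota,\widetilde X,\mathcal{U},\Psi$, after any sufficiently small perturbation of the affine functions $g_k$ and the rewards $\lambda_k$ that keeps repeated constraints equal.
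\end{thm}

\begin{proof}
Decrease $\varepsilon$ so that every field within $\varepsilon$ of $X$ points inward. Choose a polynomial field $X_1$ with $\|X_1-X\|_{C^1(\B)}<\varepsilon/2$, and apply the preceding construction to it.

(Choice of the parameters) Define
\begin{equation*}
\widetilde X(\vartheta)=\frac{\gamma_0\,\bar Y(\kappa\vartheta)}{\kappa^\nu\,\gamma(\kappa\vartheta)},\qquad c=\frac{\kappa^{\nu-1}}{\gamma_0},\qquad\iota(\vartheta)=\frac{m_\cP}{n}\left(\mathbf{1}+\delta y^0+\delta\kappa\,\vartheta\cdot b\right),
\end{equation*}
and let $\Lambda=1+\max_\B\|\D X\|$. By Lemma \ref{lem:drift}, for $\delta=0$ and $\omega'=0$ we have $\widetilde X\to X_1$ in $C^1(\B)$ as $\kappa\to0$. Fix a small $\kappa\in(0,\eta_*)$ for which $\|\widetilde X-X\|_{C^1(\B)}<\varepsilon$ and $c\Lambda\leq1/4$. Since $\bar Y$ and $\gamma$ are $C^1$ in $(\eta,\omega)$, the first inequality persists for small $\delta>0$ and small $\omega'$. Fix such values, small enough that Lemma \ref{lem:equilibria} applies and $\iota(\B)\subset\R^n_{>0}$. Then $\iota(\B)\subset\mathcal{X}^*$. Extend $\widetilde X$ to $\R^d$ by composing it with the projection onto $\B$. The extension is $\Lambda$-Lipschitz.

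(Iteration of the return map) Let $\mathcal{W}$ be the relatively open subset of the section $\theta=\pi/4$ on which $|\eta|<\kappa(1-\varepsilon/2)$, $0<r<r_*$, and (\ref{eq:trap}) holds strictly. For a point of $\mathcal{W}$, let $\vartheta_k=\eta_k/\kappa$ and $r_k$ be the values after $k$ returns. As long as $\vartheta_k\in\B$, Lemma \ref{lem:trapping} gives
\begin{equation}
\label{eq:iteration}
\vartheta_{k+1}=\vartheta_k+c\,\bd\gamma(\eta_k)r_k\widetilde X(\vartheta_k)+O(r_k^2),\qquad\frac1{r_{k+1}}=\frac1{r_k}+\bd\gamma(\eta_k)+O(r_k^{1/2}).
\end{equation}
Decrease $r_*$ as needed. Since $\widetilde X$ points inward, the first equation keeps $\vartheta_k$ in $\B$, and the second makes $r_k$ decrease. So (\ref{eq:iteration}) holds for all $k$. It follows that $r_k$ is of exact order $1/k$. It also follows that $r_k-r_{k+1}$ is at least a fixed multiple of $r_k^2$, and comparison with $\int_0^{r_k}r^{-3/4}dr$ gives
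\begin{equation}
\label{eq:sum}
\sum_{j\geq k}r_j^{5/4}=O(r_k^{1/4}),
\end{equation}
uniformly on $\mathcal{W}$.

(Asymptotic phase) Put $\tau_k=c\log(r_0/r_k)$. Then $\tau_{k+1}-\tau_k=c\,\bd\gamma(\eta_k)r_k+O(r_k^{3/2})$, so
\begin{equation*}
\vartheta_{k+1}=\Phi_{\tau_{k+1}-\tau_k}(\vartheta_k)+O(r_k^{3/2}).
\end{equation*}
For $j\geq k$, the map $\Phi_{\tau_k-\tau_{j+1}}$ has Lipschitz constant at most $(r_k/r_{j+1})^{1/4}$, because $c\Lambda\leq1/4$. Hence
\begin{equation}
\label{eq:telescoping}
\left|\Phi_{\tau_k-\tau_{j+1}}(\vartheta_{j+1})-\Phi_{\tau_k-\tau_j}(\vartheta_j)\right|=O(r_k^{1/4}r_j^{5/4}).
\end{equation}
Taking $k=0$ and using (\ref{eq:sum}), we see that $\Phi_{-\tau_j}(\vartheta_j)$ converges uniformly on $\mathcal{W}$ to a continuous function $\Psi$. Summing (\ref{eq:telescoping}) over $j\geq k$ gives
\begin{equation}
\label{eq:phase}
\left|\Phi_{\tau_k}(\Psi)-\vartheta_k\right|=O(r_k^{1/2}).
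\end{equation}
In particular, $|\Psi-\vartheta_0|\leq\varepsilon/3$ when $r_*$ is small, so $\Psi$ takes values in $\B$.

Now fix $r_0\in(0,r_*)$ and start from $z=\hat z(\kappa\vartheta_0,r_0)$, so that $\Psi$ is a function of $\vartheta_0$. If $|\vartheta^*|\leq1-\varepsilon$, the map $\vartheta_0\mapsto\vartheta^*+\vartheta_0-\Psi(\vartheta_0)$ sends the closed ball of radius $\varepsilon/3$ about $\vartheta^*$ into itself. By Brouwer's theorem, $\vartheta^*$ is a value of $\Psi$.

(Continuous time) Follow the solutions of (\ref{eq:polar}) that start in $\mathcal{W}$ for $\pi/4<\theta<\pi/2$. They fill an open set of pairs $(h,\chi)$, on which the starting point in $\mathcal{W}$ is a continuous function. Let $\mathcal{U}$ be the set of population states with such $(h,\chi)$, and define $\Psi$ on $\mathcal{U}$ through the starting point. By Lemma \ref{lem:equations}, the evolution of $(h,\chi)$ does not depend on how $\bmu$ is distributed within each class.

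The times $t_k$ of the returns have increments bounded above and away from zero. On $[t_k,t_{k+1}]$, the amplitude is comparable to $r_k$ and $\eta$ varies by $O(r_k)$. By Lemma \ref{lem:equilibria}, the distance to $\cE$ is comparable to $|u|+|v|$, and hence to $r_k$. This proves (i). Moreover, $\bx(t)=\iota(\vartheta_k)+O(r_k)$ on this interval. Interpolating linearly between the points $(t_k,\tau_k)$ and using (\ref{eq:phase}) proves (ii).

(Robustness) Start from $\omega'=0$, keep $\kappa$ and $\delta$ fixed, and perturb the game as in the statement. The centered vector of class constraints is an affine map from $H$ to $H_\sigma$ whose linear part is still onto. Its zero nearest to the old $\delta y^0$ defines the new $\delta y^0$. The orthogonal complement of the kernel of the linear part defines $E$, and the polar decomposition on $E$ defines $J$ and $\Theta$. The objective depends only on the sums of the $\lambda_k$ over the classes, and these define $\chi^0$. All these data vary continuously, so the perturbed game corresponds to a small $\omega'$, which the proof already covers.
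\end{proof}

\begin{rem}
\label{rem:scope}
In the unperturbed game all the rewards $\lambda_k$ are equal, so the population simply maximizes the total load subject to the capacities. Only two constraints are repeated. Equivalently, one can keep a single copy of each constraint and use the protocols $\phi_l=n_l\phi$, which are also admitted in \cite{source}. The numbers $n$ and $q$ may be large, and the diameter of $\iota(\B)$ and the constant $c$ may be small. The theorem makes no claim about initial states outside $\mathcal{U}$.
\end{rem}

\section{Consequences for convergence to a single equilibrium}
\label{sec:consequences}
We now apply Theorem \ref{thm:main} to two classical kinds of dynamics. By Remark \ref{rem:zerosum}, both corollaries cover the Smith dynamics in two-player zero-sum matrix games. We then show how the drift can be suppressed.

\subsection{A closed curve of equilibria}

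\begin{cor}
\label{cor:cycle}
Let Assumption \ref{assump:protocols} hold. There are a linear game satisfying (\ref{eq:slater}), a simple closed curve in $\mathcal{X}^*$, and a nonempty open set of initial states for which the limit set of $\bx(t)$ is this curve. For these initial states, neither $\bx(t)$ nor its time average $t^{-1}\int_0^t\bx(t')\,dt'$ converges.
\end{cor}
\begin{proof}
Take $d=2$ and $X(\vartheta)=(1-4|\vartheta|^2)\vartheta+(-\vartheta_2,\vartheta_1)^\top$. The circle $|\vartheta|=1/2$ is a hyperbolic attracting periodic orbit. For small $\varepsilon$, the field $\widetilde X$ has such an orbit nearby. The preimage of its basin under $\Psi$ is open and nonempty, and (ii) identifies the limit set.

Suppose that the time average converges to $\bar\bx$. Then, for each $a>1$, so does the average over $[t,at]$. By (ii), the oscillation of $\bx$ on this interval is at most $C\log a+o(1)$, with $C$ independent of $a$. Hence $\limsup_t|\bx(t)-\bar\bx|\leq C\log a$. Letting $a\downarrow1$ shows that $\bx(t)$ converges, which is a contradiction.
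\end{proof}

\subsection{A chaotic set of equilibria}

\begin{cor}
\label{cor:chaos}
Let Assumption \ref{assump:protocols} hold and let $X$ be as in Theorem \ref{thm:main}. Suppose that the flow of $X$ has a compact hyperbolic set $\mathcal{K}$, without rest points, in the interior of $\B$, and that $\mathcal{K}$ is the forward limit set of one of its points. Then some linear game satisfying (\ref{eq:slater}) has a solution for which the limit set of $\bx(t)$ is a subset of $\mathcal{X}^*$ homeomorphic to $\mathcal{K}$.
\end{cor}
\begin{proof}
Under $C^1$-small perturbations of a flow, a compact hyperbolic set persists, up to a homeomorphism close to the identity that maps oriented orbits to oriented orbits \cite[Section 18.2]{katok1995}. So, for small $\varepsilon$, some point of $(1-\varepsilon)\B$ has a forward limit set under $\widetilde X$ that is homeomorphic to $\mathcal{K}$. This point is a value of $\Psi$, and (ii) applies.
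\end{proof}

For example, $\mathcal{K}$ can be the suspension of a horseshoe, with $d=3$.

\subsection{Restoring convergence}
The drift above has size $1/t$. It can be overridden by a Tikhonov regularization that decays more slowly, a classical device for selecting solutions of monotone problems \cite{browder1966}.

\begin{prop}
\label{prop:tikhonov}
Let Assumption \ref{assump:protocols} hold, and consider any instance of (\ref{eq:program}). Let $e(t)=(1+t)^{-a}$ with $0<a<1$. If the payoffs in (\ref{eq:system}) are replaced by $f_i^\mu-e(t)x_i$ and $g_k-e(t)\mu_k$, then every solution in $\Delta_\cP\times\Delta_\cD$ converges to the point of $\cE$ with least Euclidean norm.
\end{prop}
\begin{proof}
Write $\bz=(\bx,\bmu)$, let $\mathbf{F}(\bz)$ collect the original payoffs, and let $\mathbf{P}=\mathbf{F}(\bz)-e\bz$. Since $L$ is concave-convex, $-\mathbf{F}$ is monotone and $\cE$ is nonempty, compact, and convex. For a strategy $i$ of either population, let $d_i$ be the largest payoff in that population minus $P_i$. Let $S_i=\sum_j\int_0^{P_j-P_i}\rho$, where $j$ ranges over the same population and $\rho$ is replaced by $\phi$ in the dual one. Then $S=\sum_iz_iS_i$ is the Lyapunov function of \cite{hofbauer2009}, \cite{source}, and differentiation gives
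\begin{equation*}
\dot S=\sum_{i,j}z_i\,\rho(P_j-P_i)(S_j-S_i)+\dot{\mathbf{P}}^\top\dot\bz.
\end{equation*}
The payoffs are bounded, so $S_i$ is comparable to $d_i^2$ and $\rho(d_i)$ is comparable to $d_i$. Every term in the double sum is nonpositive. Keep one best reply $j$ for each $i$, for which $S_j=0$. By H\"older's inequality, the sum is at most $-c_1S^{3/2}$ for some $c_1>0$. Monotonicity gives
\begin{equation*}
\dot{\mathbf{P}}^\top\dot\bz\leq-e|\dot\bz|^2+|\dot e||\bz||\dot\bz|\leq\frac{\dot e^2|\bz|^2}{4e}\leq c_2(1+t)^{-a-2}.
\end{equation*}
Since $a<1$, the function $C(1+t)^{-2(a+2)/3}$ is a supersolution of the resulting differential inequality for large $C$. Hence
\begin{equation*}
\sum_iz_id_i=O(\sqrt S)=O(t^{-(a+2)/3})=o(e(t)).
\end{equation*}
In particular, every limit point of $\bz(t)$ lies in $\cE$. For $\bz^*\in\cE$, monotonicity gives $\mathbf{F}(\bz)^\top(\bz^*-\bz)\geq0$, so
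\begin{equation*}
e\,\bz^\top(\bz-\bz^*)\leq\mathbf{P}^\top(\bz^*-\bz)\leq\sum_iz_id_i=o(e).
\end{equation*}
Thus every limit point has norm at most $|\bz^*|$, for every $\bz^*\in\cE$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that asymptotic stability of the equilibria set says very little about the motion along that set. For smooth strategy-independent protocols with positive slope, and already in linear programs, this motion can approximate any inward-pointing vector field on a ball, at a small scale and in logarithmic time. The objective value and the loads then converge while the allocation of the players does not. A slowly vanishing regularization removes the effect.

It remains open to find the smallest game in which the drift is periodic, to decide whether repeated constraints can be avoided for the Smith protocol, and to determine how large the limit set can be relative to the simplex. It would also be of interest to treat the Brown--von Neumann--Nash dynamics, which our argument does not cover.

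\end{document}
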